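# ON THE STRONG CONVERGENCE OF THE PARALLEL PROXIMAL POINT METHOD IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The parallel proximal point method of Butnariu and Iusem averages proximal points over the regularization parameter. We ask when this averaging changes the class of convex functions, attaining their minimum, on which the method converges strongly from all initial data. For the quadratic penalty in an infinite dimensional Hilbert space, we give a necessary and sufficient condition, valid for arbitrary sequences of averaging measures, for this class to equal that of the classical method with a constant parameter. For a fixed measure the condition is an explicit tail inequality. A fixed measure which violates it creates strong convergence for some objectives and destroys it for others.

**Keywords:** Parallel proximal point method, Strong convergence, Steepest descent, Random step lengths, Nested convex sets.

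## 1. INTRODUCTION

Let $g$ be a proper, lower semicontinuous, convex function which attains its minimum on a real Hilbert space $H$. The classical proximal point method iterates the operator

$$T_\omega x=\operatorname{argmin}\{g(y)+(\omega/2)\|y-x\|^2;\ y\in H\} \tag{1.1}$$

for a fixed $\omega>0$. We call $1/\omega$ the *length* of the step. Butnariu and Iusem [9] introduced the *parallel proximal point method*

$$x^{k+1}=\mathbf T_kx^k:=\int_0^b T_\omega x^k\,d\lambda_k(\omega), \tag{1.2}$$

where the $\lambda_k$ are probability measures on $(0,b]$. They work with Bregman distances in Banach spaces. In the setting (1.1), their Theorem 2 gives weak convergence to a minimizer for every choice of the measures.

The classical method need not converge strongly, as Güler [11] showed by building on an example of Baillon [2]. Can the averaging in (1.2) repair this defect? Can it spoil strong convergence where the classical method has it? For which measures does it make no difference?

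The closest earlier results concern the sequential method, in which each $\lambda_k$ is a Dirac measure. They go back to Passty [13] and show that its orbits and those of the steepest descent semigroup are almost-orbits of each other, so that both or neither converge strongly from all initial data. This holds for nonsummable step lengths which are square summable, even for monotone operators (see [1], [14]). For subdifferentials it holds for bounded nonsummable step lengths [11]. The latter result is quoted in [1, Example 5] without boundedness, but Theorem 2 below shows that some restriction is needed.

These results do not apply to (1.2). Each $\mathbf T_k$ is a proximal operator (see [8]), but of a function different from $g$. Moreover, even for the uniform measure on $(0,b]$, the mean step length $\int\omega^{-1}d\lambda_k$ is infinite. Averaging over the iteration index is a different procedure, for which see [4].

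We obtain three results. Theorem 1 says that averaging with respect to $\lambda_k$ gives strong convergence exactly when drawing the parameters independently from the $\lambda_k$ gives it almost surely. Theorem 2, the main result, characterizes the sequences $\{\lambda_k\}$ for which averaging makes no difference. The criterion concerns the way in which the sum of the random step lengths jumps over the powers of two. Theorem 3 makes the criterion explicit for a fixed measure and shows that, when it fails, neither method dominates the other.

We use the almost-orbit principle of [13], with errors controlled by sums of squared increments. The example for Theorem 2 uses rotations through consecutive coordinate planes, as in [2] and [12]. The example for Theorem 3 requires the opposite effect: inserting additional sets into a nested family of convex sets can multiply the sum of the squared projection steps by an arbitrarily large factor (Lemma 8).

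## 2. A STRONG CONVERGENCE ANALYSIS OF THE PARALLEL METHOD

We make the following assumptions throughout.

(A) $H$ is a real Hilbert space.

(B) An *objective* is a proper, lower semicontinuous, convex function $g$ on $H$ whose set $Z$ of minimizers is nonempty. We normalize $\min g=0$.

(C) The $\lambda_k$, $k\in\mathbb N=\{0,1,\dots\}$, are Borel probability measures on $(0,b]$.

A *start* is a pair $(k_0,x)\in\mathbb N\times H$; the iteration is then run for $k\ge k_0$ from $x^{k_0}=x$. A method *solves $g$ strongly* if, from every start, it converges in norm to a point of $Z$. The index $k_0$ is irrelevant when $\lambda_k$ does not depend on $k$. We use the same term for the semigroup $S(t)$ generated by $-\partial g$ on $\overline{\operatorname{dom}g}$.

Let $\omega_0,\omega_1,\dots$ be independent random variables with laws $\lambda_0,\lambda_1,\dots$. The *sampled method* is $X^{k+1}=T_{\omega_k}X^k$.

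**Theorem 1.** *For any objective $g$ and any sequence $\{\lambda_k\}$, the following are equivalent:*

(a) *The parallel method solves $g$ strongly;*

(b) *From each start, the sampled method almost surely converges in norm to a point of $Z$;*

(c) *There is $\gamma>0$ such that, from each start, it does so with probability at least $\gamma$.*

Put

$$\tau_k=1/\omega_k,\qquad t_k=\sum_{i<k}\tau_i,\qquad I_k=\{j\in\mathbb N;\ t_k<2^j\le t_{k+1}\}.$$

Since $t_k\ge k/b$, the nonempty sets $I_k$ form a random partition of $\mathbb N$ into finite intervals. For a nonnegative square summable sequence $c\in\ell^2_+$, let

$$V(c)=\sum_{k}\Big(\sum_{j\in I_k}c_j\Big)^2 .$$

Our criterion involves the measures only:

**(Q)** *For each $c\in\ell^2_+$, we have $V(c)<\infty$ almost surely.*

**Theorem 2.** (I) *If* (Q) *holds, then the parallel method, the classical method and the semigroup solve strongly the same objectives.*

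(II) *If* (Q) *fails and $H$ is infinite dimensional, then there is an objective with Lipschitz gradient which the parallel method solves strongly and the classical method does not.*

For a single measure $\lambda$, write

$$p(s)=\lambda((0,s]),\qquad q(s)=s\int_{(s,b]}\omega^{-1}d\lambda(\omega).$$

**Theorem 3.** *Suppose that $\lambda_k=\lambda$ for all $k$.*

(I) *Condition* (Q) *holds if and only if*

$$\limsup_{s\to0}\ p(s)/q(s)<\infty. \tag{2.1}$$

(II) *If* (2.1) *fails and $H$ is infinite dimensional, then, besides the objective of Theorem* 2(II), *there is a Lipschitz objective which the classical method solves strongly and the parallel method does not.*

Conditions of the type (2.1) go back to Feller's work on sums of independent variables [10]. It holds if $\int\omega^{-1}d\lambda<\infty$. It also holds if $p(s)=(s/b)^\alpha$ with $\alpha>0$, because $q(s)\ge(p(2s)-p(s))/2$. Thus uniform averaging neither creates nor destroys strong convergence. For $p(s)=1/\log(eb/s)$ we have $q(s)\sim p(s)^2$, so this measure does both.

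## 3. PROOFS OF THEOREMS 1, 2 AND 3

We first recall some standard facts (see [3], [7]). Write $P_K$ and $d_K$ for the projection onto, and the distance to, a closed convex set $K$, and let $d=d_Z$. Both $T_\omega$ and $I-T_\omega$ are firmly nonexpansive, and $T_\omega x$ is continuous in $(\omega,x)$. If $x'=T_{1/\tau}x$, then $\langle x-x',y-x'\rangle\le\tau(g(y)-g(x'))$ for all $y$, that is,

$$2\tau g(x')+\|x'-x\|^2+\|x'-y\|^2\le 2\tau g(y)+\|x-y\|^2. \tag{3.1}$$

Call $z'$ a *descendant of $z$ after time $\sigma$* if $z'=S(\sigma)z$, or if $z'$ results from $z$ by finitely many proximal steps of total length $\sigma$. Then $g(z')\le g(z)$ and

$$2\sigma g(z')+\|z'-y\|^2\le2\sigma g(y)+\|z-y\|^2\qquad(y\in H). \tag{3.2}$$

In particular, $\|z'-z\|^2\le2\sigma g(z)$. The maps $S(t)$ are nonexpansive, and $\int_0^\infty g(S(t)z)\,dt\le d(z)^2/2$. By (3.1), every sampled orbit satisfies

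$$\sum_{k\ge k_0}\big(2\tau_kg(X^{k+1})+\|X^{k+1}-X^k\|^2\big)\le d(X^{k_0})^2. \tag{3.3}$$

Along all the orbits considered, the distance to each point of $Z$ is nonincreasing. Hence $d$ is nonincreasing, and norm convergence to a point of $Z$ is equivalent to $d\to0$.

The first lemma compares a sampled step with an averaged step. Its first bound is the usual variance estimate of stochastic approximation; see [6] for stochastic proximal methods.

**Lemma 1.** *Let $W_k(x)=\int\|x-T_\omega x\|^2d\lambda_k(\omega)$. For all $X,x\in H$,*

$$\int\|T_\omega X-\mathbf T_kx\|^2d\lambda_k(\omega)\le\|X-x\|^2+\min\{W_k(X),\,2W_k(x)\}.$$

**Proof.** The left side equals $\|\mathbf T_kX-\mathbf T_kx\|^2$ plus the variance of $T_\omega X$, and this variance is at most $W_k(X)$. This gives the first bound.

For the second, put $R_\omega=I-T_\omega$ and $r=\int R_\omega x\,d\lambda_k$. The left side equals

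$$\|X-x\|^2-2\int\langle X-x,R_\omega X-R_\omega x\rangle\, d\lambda_k+\int\|R_\omega X-r\|^2d\lambda_k .$$

The inner product is at least $\|R_\omega X-R_\omega x\|^2$. The last integrand is at most $2\|R_\omega X-R_\omega x\|^2+2\|R_\omega x-r\|^2$. Finally, $\int\|R_\omega x-r\|^2d\lambda_k\le W_k(x)$. □

**Proof of Theorem 1.** Assume (a). Let $X^k$ be a sampled orbit and $L=\lim d(X^k)$. Let $Y^k$ be the parallel orbit with the random start $(m,X^m)$. By Lemma 1 and conditioning,

$$\mathbb E\|X^k-Y^k\|^2\le\sum_{i\ge m}\mathbb E\|X^{i+1}-X^i\|^2\qquad(k\ge m).$$

Since $d(Y^k)\to0$, Fatou's lemma shows that the right side also bounds $\mathbb EL^2$. It tends to zero as $m\to\infty$ by (3.3). This proves (b), which implies (c).

Assume (c). Let $x^k$ be a parallel orbit and $l=\lim d(x^k)$. Inequality (3.1) with $y\in Z$ and Jensen's inequality give $\sum W_k(x^k)<\infty$. By Lemma 1, the sampled orbit with start $(m,x^m)$ satisfies $\mathbb E\|X^k-x^k\|^2\le2\sum_{i\ge m}W_i(x^i)$. Hence $\gamma l^2\le2\sum_{i\ge m}W_i(x^i)$ for every $m$, and $l=0$. □

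The next two lemmas are deterministic.

**Lemma 2.** *Let $z'$ be a descendant of $z$ after time $\sigma>0$, and let $y\in H$.*

(i) *If $y'=T_{1/\sigma}y$, then*
$$\|z'-y'\|^2\le\|z-y\|^2+2\|y-y'\|\,\|z-z'\|-\|y-y'\|^2.$$

(ii) *If $y'=P_Ky$, then*
$$\|z'-y'\|^2\le\|z-y\|^2+2\sigma g(y')+2\|y-y'\|\big(\|z-z'\|+d_K(z')\big).$$

**Proof.** Apply (3.2) at $y'$ and expand $\|z-y'\|^2$. This gives

$$\begin{aligned}\|z'-y'\|^2\le{}&\|z-y\|^2-\|y-y'\|^2+2\langle y-y',z-z'\rangle\\&+2\langle y-y',z'-y'\rangle+2\sigma(g(y')-g(z')).\end{aligned}$$

The last inner product is at most $\sigma(g(z')-g(y'))$ in case (i), and at most $\|y-y'\|d_K(z')$ in case (ii). □

To a nonincreasing integrable function $\phi\ge0$ on $(0,\infty)$ associate the sequence $c^\phi_j=(2^{j+1}\phi(2^{j-1}))^{1/2}$. Integration over the intervals $[2^{j-2},2^{j-1}]$ gives $\|c^\phi\|^2\le8\int\phi$.

**Lemma 3.** *Suppose that $t_m\ge1$ and that $u$ is a trajectory of the semigroup on $[t_m,\infty)$ with $g(u(t))\le\phi(t)$. Then*

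$$\sum_{k\ge m}\|u(t_{k+1})-u(t_k)\|^2\le4\int\phi+4V(c^\phi).$$

**Proof.** We have $\|u(t')-u(t)\|^2\le2(t'-t)\phi(t)$ for $t<t'$. If $I_k$ is empty, then $t_{k+1}<2t_k$, so the $k$-th term is at most $2\int_{t_k}^{t_{k+1}}\phi(s/2)\,ds$. These terms add up to at most $4\int\phi$.

Otherwise, cut $[t_k,t_{k+1}]$ at the points $2^j$, $j\in I_k$. On a piece with endpoint $2^j$, the displacement of $u$ is at most $c_j^\phi$. Therefore $\|u(t_{k+1})-u(t_k)\|\le2\sum_{j\in I_k}c^\phi_j$. □

Condition (Q) holds uniformly whenever it holds.

**Lemma 4.** *Under* (Q), *there is $M$ such that $\mathbb P(V(c)\le M\|c\|^2)\ge7/8$ for every $c\in\ell^2_+$.*

**Proof.** Otherwise there are $c^n\in\ell^2_+$ with $\|c^n\|=2^{-n}$ and $\mathbb P(V(c^n)>n)>1/8$. Their sum $c$ satisfies $V(c)\ge V(c^n)$ for all $n$. Thus $\mathbb P(V(c)=\infty)\ge1/8$, contrary to (Q). □

The classical method satisfies (Q), since then $|I_k|\le1$ for $k\ge1$. Theorem 2(I) therefore follows from the next lemma.

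**Lemma 5.** *Under* (Q), *the parallel method solves $g$ strongly if and only if the semigroup does.*

**Proof.** Suppose that the parallel method does. Let $u(t)=S(t)x$ and $\phi=g\circ u$. By Lemma 3 and (Q), the series $\sum\|u(t_{k+1})-u(t_k)\|^2$ converges almost surely. Start the sampled method at $(m,u(t_m))$. This point is independent of $\omega_m,\omega_{m+1},\dots$, so $d(X^k)\to0$ almost surely by Theorem 1. Lemma 2(i) gives

$$\|u(t_k)-X^k\|^2\le\sum_{i\ge m}\|u(t_{i+1})-u(t_i)\|^2 .$$

Letting $k\to\infty$ and then $m\to\infty$, we get $d(u(t))\to0$.

Conversely, suppose that the semigroup solves $g$ strongly. Let $X^k$ be the sampled orbit with start $(k_0,x)$, and let $L=\lim d(X^k)$. Take $m>\max\{k_0,b\}$ so large that $\mathbb P(t_m\ge2t_{k_0})\ge7/8$. Define

$$\phi(t)=g\big(S((t-t_m)_+)X^m\big).$$

By (3.2), $2(t_m-t_{k_0})g(X^m)\le d(x)^2$. Hence $\int\phi\le\frac32d(x)^2$ when $t_m\ge2t_{k_0}$.

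Since $\phi$ is random, Lemma 4 does not apply to $V(c^\phi)$ directly. Form a second parameter sequence by replacing $\omega_0,\dots,\omega_{m-1}$ with independent copies and keeping the other terms. Denote the corresponding quantities by $t_k'$ and $V'$. The second sequence has the same law as the first and is independent of $\phi$. Also, $\mathbb P(t'_m\le t_m)\ge1/2$. Thus the event

$$\Omega_m=\{t_m\ge2t_{k_0},\quad t'_m\le t_m,\quad V'(c^\phi)\le M\|c^\phi\|^2\}$$

has probability at least $1/4$.

On $\Omega_m$, the trajectory $u(t)=S(t-t'_m)X^m$ satisfies $g(u(t))\le\phi(t)$ for $t\ge t_m'$. Lemma 3 gives

$$\sum_{k\ge m}\|u(t'_{k+1})-u(t'_k)\|^2\le A^2:=(6+48M)\,d(x)^2.$$

For $k\ge m$ we have $t'_{k+1}-t'_k=\tau_k$. Since $d(u(t))\to0$, Lemma 2(i) and the Cauchy–Schwarz inequality yield

$$L^2\le2A\Big(\sum_{k\ge m}\|X^{k+1}-X^k\|^2\Big)^{1/2}\quad\text{on }\Omega_m .$$

By (3.3), $L=0$ whenever infinitely many $\Omega_m$ occur. This has probability at least $1/4$, so condition (c) of Theorem 1 holds. □

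In the counterexamples we may now replace the classical method by the semigroup. We may also take $H$ separable: in general, compose the objective with the orthogonal projection onto a separable subspace. The next lemma proves Theorem 2(II).

**Lemma 6.** *If* (Q) *fails, there is an objective on $\ell^2$ with Lipschitz gradient which the parallel method solves strongly and the semigroup does not.*

**Proof.** Let $e_0,e_1,\dots$ be the unit vectors. For $\theta=n\pi/2+\alpha$ with $0\le\alpha<\pi/2$, put $e(\theta)=\cos\alpha\,e_n+\sin\alpha\,e_{n+1}$. Let $K(\theta)$ be the closed convex cone generated by $e(\theta),e_{n+1},e_{n+2},\dots$. It is the orthogonal product of a planar sector and half-lines. These cones decrease to $\{0\}$.

Let $\Delta=\theta'-\theta\ge0$. Rotating in one coordinate plane after another gives

$$d_{K(\theta')}(x)\le\Delta\|x\|\qquad(x\in K(\theta)). \tag{3.4}$$

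Moreover, $P_{K(\theta')}e(\theta)=\rho\, e(\theta')$. Here $\rho=\cos\Delta$ if $\theta$ and $\theta'$ have the same index $n$. If their indices are consecutive, then $\rho=\cos\beta\cos\beta'$, where $\beta$ and $\beta'$ are their distances to the multiple of $\pi/2$ between them. Otherwise $\rho=0$. Thus

$$\rho\le\cos\min\{1,\Delta/2\},\qquad\text{and}\qquad\rho\ge\cos\Delta\ \text{ if }\Delta\le1 .$$

Consider successive projections along angles which increase to infinity. A finitely supported vector eventually lands on a ray $\mathbb R_+e(\theta)$. If the squared increments of the angles have infinite sum, its orbit therefore tends to zero. By density and nonexpansivity, every orbit then tends to zero.

Choose $c\in\ell^2_+$ with $c_j\le1$ and $\mathbb P(V(c)=\infty)>0$. Then $\theta_j=c_0+\dots+c_j\to\infty$. Set $K_j=K(\theta_j)$ and

$$g=\sum_{j\ge0}2^{-j}d_{K_j}^2 .$$

This function is convex, has Lipschitz gradient, and vanishes only at $0$. By (3.4),

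$$2^jg(x)\le\beta_j\|x\|^2\quad(x\in K_j),\qquad \beta_j:=\sum_{i\ge1}2^{-i}(c_{j+1}+\dots+c_{j+i})^2 .$$

Note that $\sum\beta_j\le\|c\|^2\sum i^22^{-i}<\infty$.

Let $j_n$ be strictly increasing integers, and let $z_{n+1}$ be a descendant of $z_n$ after a time at most $2^{j_{n+1}+1}$. Put $y_N=z_N$, $y_{n+1}=P_{K_{j_{n+1}}}y_n$, and

$$a_n=\|z_{n+1}-z_n\|+\big(2^{j_{n+1}}g(z_{n+1})\big)^{1/2}.$$

Since $d_{K_j}^2\le2^jg$, Lemma 2(ii) gives

$$\sup_{n\ge N}\|z_n-y_n\|^2\le4\|z_N\|^2\sum_{j>j_N}\beta_j+2\Big(\sum_{n\ge N}\|y_{n+1}-y_n\|^2\Big)^{1/2}\Big(\sum_{n\ge N}a_n^2\Big)^{1/2}. \tag{3.5}$$

We apply this first to the semigroup, with $j_n=n$ and $z_n=S(2^n-2^N)e(\theta_N)$. By (3.2),

$$\sum_{n\ge N}2^{n+1}g(z_{n+1})\le1,\qquad\sum_{n\ge N}\|z_{n+1}-z_n\|^2\le2\beta_N+2 .$$

Also $\|y_{n+1}-y_n\|\le c_{n+1}$. Hence the right side of (3.5) tends to zero as $N\to\infty$, while $\|y_n\|\ge\prod_{j>N}\cos c_j\to1$. For large $N$, this trajectory stays away from $0$.

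Now fix an outcome with $V(c)=\infty$ and any start $(k_0,x)$. Let $k_1<k_2<\cdots$ be the indices $k\ge k_0$ with $I_k\ne\emptyset$. Put $j_n=\max I_{k_n}$ and $z_n=X^{k_n+1}$. Then

$$2^{j_n}\le t_{k_n+1}\le t_{k_{n+1}}<2^{j_n+1},$$

so (3.5) applies. The function equal to $g(X^{k+1})$ on $(t_k,t_{k+1}]$ is nonincreasing and, by (3.3), integrable. Its value at $2^{j_n}$ is $g(z_n)$. Hence $\sum2^{j_n}g(z_n)<\infty$.

Furthermore, $\|X^{k_{n+1}}-z_n\|^2\le2^{j_n+1}g(z_n)$, and $z_{n+1}$ is one step away from $X^{k_{n+1}}$. By (3.3), $\sum a_n^2<\infty$. Since $\sum\|y_{n+1}-y_n\|^2\le\|x\|^2$, the right side of (3.5) again tends to zero with $N$.

This time $\sum(\theta_{j_{n+1}}-\theta_{j_n})^2=\infty$, so $y_n\to0$ for each $N$. Consequently $X^k\to0$. Condition (c) of Theorem 1 holds with $\gamma=\mathbb P(V(c)=\infty)$. □

For the rest of this section $\lambda_k=\lambda$. If $p(s)>0$, let $\kappa(s)$ be the first $k$ with $\omega_k\le s$. Then

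$$\mathbb E\,t_{\kappa(s)}=\sum_{k\ge0}(1-p(s))^k\,\frac{q(s)}s=\frac{q(s)}{s\,p(s)}. \tag{3.6}$$

**Lemma 7.** *Conditions* (Q) *and* (2.1) *are equivalent.*

**Proof.** Assume (2.1), and let $\psi(s)=p(s)+q(s)=\mathbb E\min\{1,s\tau_0\}$. Since $\psi(s/2)\le p(s)+q(s)/2$, there are $\rho<1$ and $i_0$ with $\psi(s/2)\le\rho\psi(s)$ for $s\le2^{-i_0}$.

Let $i_0\le i<j$. If $i,j\in I_k$, then $t_k<2^i$ and $\tau_k\ge2^{j-1}$. The probability that this happens for some $k$ is at most

$$\sum_k\mathbb P(t_k<2^i)\,\psi(2^{1-j})\le\rho^{j-i-1}\,\mathbb E\sum_{k:\,t_k<2^i}\min\{1,2^{-i}\tau_k\}\le2\rho^{j-i-1}.$$

The last bound holds because all terms of the inner sum but the final one add up to less than $1$. Expanding the squares in $V(c)$, we get $\mathbb EV(c)<\infty$ whenever $c\in\ell^2_+$ vanishes below $i_0$. Finitely many entries do not affect the finiteness of $V(c)$, so (Q) holds.

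If (2.1) fails, the sets $J=\{j\in\mathbb N;\ 2q(s)/(sp(s))<2^j\le1/s\}$ have unbounded cardinality as $s\to0$. By (3.6) and Markov's inequality, $J\subset I_{\kappa(s)}$ with probability at least $1/2$. In that event, the indicator $c$ of $J$ satisfies $V(c)=|J|\,\|c\|^2$. By Lemma 4, (Q) fails. □

It remains to prove Theorem 3(II). A *chain* is a finite sequence $Q_1\supset\dots\supset Q_m$ of compact convex subsets of a Euclidean space, where $Q_m$ is a singleton. Its *cost* is $\sum\|v_i-v_{i-1}\|^2$, where $v_0=0$ and $v_i=P_{Q_i}v_{i-1}$. In the next proof, a jump is replaced by a half-turn through an additional dimension, a device familiar from [5].

**Lemma 8.** *For every $\Lambda>0$ there is a chain whose cost exceeds $\Lambda$ times the cost of one of its subchains with the same last set.*

**Proof.** Take integers $N>L\ge1$ and orthonormal vectors $a_*,a_0,\dots,a_N$. For $L\le k\le N$ put

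$$y_k=ka_0+\sum_{j=1}^ka_j,\qquad x_k=y_k-La_0+L\sum_{j=k-L+1}^ka_j .$$

Let $x_{L-1}=y_{L-1}=w:=y_L-L(a_0+a_L)-ha_*$, where $h^2=2L^2(L+1)+2L+2$. Set $F_k=\{x_m,y_m;\ k\le m\le N\}$. We claim that, for $L\le k\le N$ and $z\in F_k$,

$$\langle y_k-y_{k-1},z-y_k\rangle\ge0,\qquad\|x_{k-1}-z\|^2\ge\|x_k-z\|^2+2L+2. \tag{3.7}$$

Write $n=m-k$. The product $\langle a_0+a_k,z-y_k\rangle$ equals $n$ for $z=y_m$. For $z=x_m$ it equals $n$ if $n<L$, and $n-L$ otherwise. This proves the first inequality, also for $k=L$, because $a_*\perp F_L$. Next,

$$\|x_k-y_m\|^2=(n+L)^2+n+L^3,\qquad\|x_k-x_m\|^2=n^2+n+2L(L+1)\min\{n,L\}.$$

Both expressions grow by at least $2L+2$ when $n$ grows by one. This proves the second inequality for $k>L$. For $k=L$, note that $x_L-w=L(a_1+\dots+a_L)+La_L+ha_*$, and that the coordinates $1,\dots,L$ of $z-x_L$ are $0$ or $-L$. Hence

$$\|w-z\|^2-\|x_L-z\|^2=\|x_L-w\|^2+2\langle x_L-w,z-x_L\rangle\ge h^2-2L^2(L+1),$$

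and (3.7) is proved.

We now join $x_{k-1}$ to $x_k$ by a finite path. Write $x_{k-1}-x_k=l\nu$ with $l>0$ and $\|\nu\|=1$. Put

$$r=\frac{l^2-2L-2}{2l},\qquad R=l-r,\qquad o=x_k+r\nu .$$

The second inequality in (3.7) says that $\langle\nu,z-o\rangle\le0$ on $F_k$. In particular $0\le r<R$. Also $R^2-r^2=2L+2$.

Choose angles $0=\varphi_0<\dots<\varphi_s=\pi$, with increments at most $\pi/2$, such that the product of the cosines of the increments is $r/R$. This is possible by continuity, since the product is close to $1$ for fine partitions and vanishes if one increment is $\pi/2$. Adjoin a new orthogonal unit vector $\mu_k$ and define

$$v_i=o+r_i(\cos\varphi_i\,\nu+\sin\varphi_i\,\mu_k),\qquad r_i=R\prod_{j=1}^i\cos(\varphi_j-\varphi_{j-1}).$$

This path leads from $x_{k-1}$ to $x_k$. By Pythagoras, its squared steps add up to $R^2-r^2$.

The step $v_i-v_{i-1}$ is a nonnegative multiple of $-\sin\varphi_i\,\nu+\cos\varphi_i\,\mu_k$, which is orthogonal to $v_i-o$. Therefore

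$$\langle v_i-v_{i-1},z-v_i\rangle\ge0 \tag{3.8}$$

for $z\in F_k$ and for the later points $z$ of the same path.

Repeated use of $\cos\alpha\cos\beta\ge\cos(\alpha+\beta)$ gives $r\ge r_i\cos(\pi-\varphi_i)$. Thus $-r\le r_i\cos\varphi_i\le R$, that is, $v_i\in[x_{k-1},x_k]+\mathbb R\mu_k$. Hence each point of a later path differs from a point of $\operatorname{conv}F_k$ by a multiple of some $\mu_{k'}$ with $k'>k$. It follows that (3.8) and the first inequality in (3.7) hold for these points too.

Concatenate the paths into one sequence $w=v_0,\dots,v_M$, with $x_k=v_{i(k)}$, and move the origin to $w$. For $1\le i\le M$ let

$$Q_i=\operatorname{conv}\big(\{v_j;\ j\ge i\}\cup\{y_k;\ i(k)\ge i\}\big),$$

and let $Q_{M+1}=\{y_N\}$. We have shown that $v_i=P_{Q_i}v_{i-1}$ and $y_k=P_{Q_{i(k)}}y_{k-1}$. The whole chain costs at least $(2L+2)(N-L+1)$. The subchain $Q_{i(L)},\dots,Q_{i(N)},Q_{M+1}$ costs $2L^2+h^2+2(N-L)$. Take $L\ge\Lambda$ and then $N$ large. □

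**Lemma 9.** *In a separable infinite dimensional Hilbert space there are closed convex cones $K_1\supset K_2\supset\cdots$, indices $0=i_0<i_1<\cdots$, a unit vector $e$ and $\gamma>0$ such that*

(i) *$P_{K_i}\cdots P_{K_{N+1}}P_{K_N}x\to0$ as $i\to\infty$, for all $N$ and $x$;*

(ii) *$\|P_{K_{i_n}}\cdots P_{K_{i_2}}P_{K_{i_1}}e\|\ge\gamma$ for all $n$.*

**Proof.** For a compact convex subset $Q$ of a Euclidean space $Y$ and a unit vector $e\perp Y$, consider the cone $\mathbb R_+(e+\varepsilon Q)$. Let $v^\varepsilon\to v$ in $Y$ as $\varepsilon\to0$, and write the projection of $e+\varepsilon v^\varepsilon$ onto this cone as $t(e+\varepsilon v')$ with $v'\in Q$. Then

$$(1-t)^2+\varepsilon^2\|v^\varepsilon-tv'\|^2\le\varepsilon^2\|v^\varepsilon-P_Qv\|^2 .$$

Hence $t\to1$, $v'\to P_Qv$, and the squared step is $\varepsilon^2(d_Q(v)^2+o(1))$.

A projection onto a cone lowers the squared norm by exactly the squared step. By induction, successive projections of $e$ onto the cones of a chain end on a ray and lower the squared norm by $\varepsilon^2(\text{cost}+o(1))$. So, for each $m\ge1$, Lemma 8 provides a finite family of cones with loss $\beta\in(0,1)$ and a subfamily, ending with the same ray, with loss at most $2^{-m}\beta$.

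List these families, repeating the $m$-th one $\lceil1/\beta\rceil$ times. Along the list, the losses of the families have infinite sum and those of the subfamilies have finite sum. Let $Y_n$ be a copy of the Euclidean space of the $n$-th entry, and put $H=\mathbb Re\oplus Y_1\oplus Y_2\oplus\cdots$ and $e^1=e$. Realize the $n$-th family in $\mathbb Re^n\oplus Y_n$, let $e^{n+1}$ be the unit vector of its last ray, and add $Y_{n+1}\oplus Y_{n+2}\oplus\cdots$ to each of its cones. The resulting cones are nested, and the subfamilies give (ii) by homogeneity.

Under the full sequence, a vector with finitely many nonzero components reaches some ray $\mathbb R_+e^n$ and then tends to zero. Density and nonexpansivity give (i). □

**Lemma 10.** *If* (2.1) *fails, there is a Lipschitz objective which the semigroup solves strongly and the parallel method does not.*

**Proof.** Take the data of Lemma 9. Since (2.1) fails, $p(s)>0$ for all $s$. We can choose $s_n\downarrow0$ inductively so that $\eta_n=8^{i_n^2}s_n$ decreases and

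$$\frac{p(s_{n+1})}{p(s_n)}\le2^{-n-2},\qquad8^{i_n^2}\,\frac{q(s_n)}{p(s_n)}\le\gamma\,2^{-n-3}\qquad(n\ge1). \tag{3.9}$$

Put $\varepsilon_i=8^{-i^2}\eta_n$ for $i_{n-1}<i\le i_n$, and

$$g=\sum_{i\ge1}\varepsilon_id_{K_i},\qquad g_i=\sum_{j\le i}\varepsilon_jd_{K_j},\qquad r_i=\sum_{j>i}\varepsilon_j .$$

Then $\varepsilon_{i_n}=s_n$, $r_i\le8^{-i}\varepsilon_i$ and $r_{i_{n-1}}\le\eta_n$. The function $g$ is Lipschitz, and $Z=\{0\}$ by Lemma 9(i).

Since $g-g_i$ is convex and $r_i$-Lipschitz, a step of length $\tau$ for $g$ is a step for $g_i$ from a point at most $\tau r_i$ away. Hence replacing $g$ by $g_i$ moves a descendant after time $\sigma$ by at most $\sigma r_i$. For the semigroup, this follows from the exponential formula [7].

Starting at $y\in K_{i-1}$, the semigroup of $g_i$ moves straight to $P_{K_i}y$ with speed $\varepsilon_i$ and stops, because the other terms of $g_i$ vanish on that segment. With $\sigma_i=4^i/\varepsilon_i$ we obtain

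$$\|S(\sigma_i)y-P_{K_i}y\|\le2^{-i}\qquad(y\in K_{i-1},\ \|y\|\le4^i).$$

Let $z_0$ be arbitrary and $z_i=S(\sigma_i)z_{i-1}$. By (3.2), $d_{K_N}(z_N)\le4^{-N}\|z_0\|^2$. For large $N$, the sequence $z_i$ therefore stays within $4^{-N}\|z_0\|^2+2^{-N}$ of $P_{K_i}\cdots P_{K_N}z_N$. By Lemma 9(i), $z_i\to0$. Thus the semigroup solves $g$ strongly.

Now start the sampled method at $(0,e)$, so that it stays in the unit ball. Let $\kappa_n=\kappa(s_n)$. We have $\mathbb P(\kappa_{n+1}=\kappa_n)=p(s_{n+1})/p(s_n)$, and $\mathbb E\sum\eta_nt_{\kappa_n}\le\gamma/8$ by (3.6) and (3.9). So, with probability at least $1/2$, the $\kappa_n$ increase strictly and $\sum\eta_nt_{\kappa_n}\le\gamma/2$. Consider such an outcome.

If $\omega\le\varepsilon_i$ and $\|x\|\le1$, then $\omega(x-P_{K_i}x)\in\partial g_i(P_{K_i}x)$, so the proximal point of $x$ for $g_i$ is $P_{K_i}x$. Since $\omega_{\kappa_n}\le\varepsilon_{i_n}$, the step $\kappa_n$ for $g_{i_n}$ projects onto $K_{i_n}$, and the following steps do not move. Therefore

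$$\|X^{\kappa_1}-e\|\le\eta_1t_{\kappa_1},\qquad\|X^{\kappa_{n+1}}-P_{K_{i_n}}X^{\kappa_n}\|\le\eta_{n+1}t_{\kappa_{n+1}} .$$

Lemma 9(ii) gives $\|X^{\kappa_n}\|\ge\gamma/2$ for all $n$. Thus condition (b) of Theorem 1 fails. □

## 4. COMMENTS AND EXAMPLES

For Dirac measures, (Q) says that the cardinalities $|I_k|$ are bounded. One might expect the parallel method to satisfy (Q) only if almost every sampled sequence has this property. This is false, even for a fixed measure.

Take $b=1$ and $p(s)=\sqrt s$, which satisfies (2.1). Given the past, $\min\{1,\tau_k/t_k\}$ has mean at most $2t_k^{-1/2}$. The sum of these minima diverges because $t_k\to\infty$. By Lévy's conditional Borel–Cantelli lemma, $\sum t_k^{-1/2}=\infty$ almost surely. For $A\ge1$, the event $\tau_k\ge At_k$ has conditional probability $(At_k)^{-1/2}$, so it occurs infinitely often. Thus almost every sampled sequence, regarded as a sequential method, solves strongly some objective which the classical method does not. The averaged method solves no such objective strongly.

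Measures with two atoms were proposed in [9] as a way of keeping approximate iterates feasible. For occasional averages of this kind, (Q) balances the weight of the long step against the logarithm of its relative length.

**Proposition 1.** *Let $m_n\ge0$ and $l_n\ge1$ be integers with $m_{n+1}>m_n+l_n$, and let $w_n\in[0,1]$. Suppose that*

$$\lambda_k=(1-w_n)\delta_1+w_n\delta_{2^{-m_n-l_n}}\quad\text{for }k=2^{m_n},$$

*and $\lambda_k=\delta_1$ for all other $k$. Then* (Q) *holds if and only if $\sum_{n:\,w_nl_n>A}w_n<\infty$ for some $A$.*

**Proof.** For $k=2^{m_n}$ we have $2^{m_n}\le t_k<2^{m_n+1}$. If the long step is drawn, then $I_k=J_n:=\{m_n+1,\dots,m_n+l_n\}$. All other sets $I_k$ have at most one element.

As $c$ runs over $\ell^2_+$, the numbers $a_n=(\sum_{j\in J_n}c_j)^2$ run over all nonnegative sequences with $\sum a_n/l_n<\infty$. By the three series theorem, $V(c)<\infty$ almost surely if and only if $\sum w_n\min\{1,a_n\}<\infty$. The stated condition ensures this, since the indices with $w_nl_n\le A$ contribute at most $A\sum a_n/l_n$.

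If the condition fails, choose disjoint finite sets $F_r\subset\{n;\ w_nl_n>2^r\}$ with $1\le\sum_{n\in F_r}w_n\le2$. The indicator $a$ of their union satisfies $\sum a_n/l_n<\infty$ and $\sum w_na_n=\infty$. □

For instance, with $w_n=1/n$ and $l_n=\lceil n^\alpha\rceil$, averaging changes the class of strongly solved objectives in infinite dimension exactly when $\alpha>1$.

By Theorems 2 and 3, no fixed measure solves every objective strongly in infinite dimension. For a given objective on a separable space, such as Güler's, most fixed measures do.

**Proposition 2.** *Let $g$ be an objective on a separable Hilbert space. The measures $\lambda$ for which the parallel method with $\lambda_k=\lambda$ solves $g$ strongly form a dense $G_\delta$ set in the total variation metric.*

**Proof.** Write $\mathbf T_\lambda=\int T_\omega\, d\lambda$. Each $\mathbf T_\lambda^kx$ is continuous in $\lambda$, so the set

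$$O(x,\varepsilon)=\{\lambda;\ d(\mathbf T^k_\lambda x)<\varepsilon\text{ for some }k\}$$

is open. To see that it is dense, consider $\mu=(1-\eta)\lambda+\eta\delta_\omega$ with a small $\eta>0$. As $\omega\to0$, we have $T_\omega\to P_Z$ pointwise [3]. Hence $\mathbf T_\mu^kx\to U^kx$ for each $k$, where $U=(1-\eta)\mathbf T_\lambda+\eta P_Z$. Convexity of $d$ gives $d(U^kx)\le(1-\eta)^kd(x)$. Thus $\mu\in O(x,\varepsilon)$ for small $\omega$.

By nonexpansivity, the set in the statement is the intersection of the sets $O(x,1/n)$ over $n\ge1$ and over $x$ in a countable dense subset of $H$. Baire's theorem completes the proof. □

We do not know whether every variable sequence $\{\lambda_k\}$ violating (Q) also destroys strong convergence for some objective. Our proofs rely on nonexpansivity in the Hilbert norm, and they do not cover the general Bregman distances of [9].

## REFERENCES

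[1] Alvarez, F. and Peypouquet, J., Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157.

[2] Baillon, J.-B., Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, 28, 1978, 369-376.

[3] Bauschke, H.H. and Combettes, P.L., Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., *Springer*, 2017.

[4] Bauschke, H.H. and Tung, T.T., Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491.

[5] Bezdek, K. and Connelly, R., Pushing disks apart: the Kneser–Poulsen conjecture in the plane, *J. Reine Angew. Math.*, 553, 2002, 221-236.

[6] Bianchi, P., Ergodic convergence of a stochastic proximal point algorithm, arXiv:1504.05400.

[7] Brezis, H., Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, *North-Holland*, Amsterdam, 1973.

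[8] Bùi, M.N. and Combettes, P.L., Integral resolvent and proximal mixtures, arXiv:2311.04790.

[9] Butnariu, D. and Iusem, A.N., On a proximal point method for convex optimization in Banach spaces, *Numer. Funct. Anal. Optim.*, 18, 1997, 723-744.

[10] Feller, W., On regular variation and local limit theorems, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, Vol. II, Part 1, 1967, 373-388.

[11] Güler, O., On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, 29, 1991, 403-419.

[12] Hundal, H.S., An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57, 2004, 35-61.

[13] Passty, G.B., Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing, *Houston J. Math.*, 7, 1981, 103-110.

[14] Peypouquet, J. and Sorin, S., Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time, *J. Convex Anal.*, 17, 2010, 1113-1163.
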